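# True Stochastic Gradient Q-Learning: Saddle-Point Formulations of Off-Policy Control and Their Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference methods are stable off-policy because they follow stochastic gradients of a convex-concave function of $2d$ variables, where $d$ is the number of features. We show that Q-learning also has such an objective, and we bound the number of variables it needs. Suppose that $Q^*$ is linear in the features and that transitions come from the stationary distribution of an exploring behavior policy. We construct a convex-concave function, evaluated on one transition, all of whose saddle points give $Q^*$. No non-singularity, Bellman completeness or state coverage condition is required, and the duality gap controls the error even under misspecification. With $K$ uniformly chosen actions and discount $\gamma$, the function has $2d$ variables if $\gamma^2K<1$, and $O(d^{p^*+1})$ variables in general, where $p^*=\log K/\log(1/\gamma)$. We then prove that growth of this kind is unavoidable. If $\gamma^2K>1$, every such objective, and every single-transition update rule that has equilibria but no spurious ones, needs $d^{p^*/2-o(1)}$ variables. This lower bound is unconditional, and it allows infinite data and infinite precision.

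## 1. Introduction

Temporal difference (TD) learning with linear function approximation can diverge when trained off-policy, even if the features represent the true value function (Baird, 1995). For policy evaluation, the gradient TD (GTD) algorithms of Sutton et al. (2008, 2009) repair this at the price of one extra weight vector. Liu et al. (2018) explained why the repair works. GTD is stochastic gradient descent-ascent on a convex-concave function of $2d$ variables that can be evaluated on a single transition. Finite-sample bounds then follow from convex optimization, provided that the TD matrix is non-singular.

The off-policy algorithm most in need of such a repair is Q-learning, and there the maximum over next actions destroys convexity. Published analyses of Greedy-GQ (Maei et al., 2010) reach only stationary points of a non-convex objective. Liu et al. propose a mirror-prox version of it without a guarantee, and they regard non-differentiable Bellman operators as beyond the reach of gradient TD. This leaves two questions. Does Q-learning have a convex-concave, single-transition objective whose saddle points are correct whenever the features represent $Q^*$? If so, can it have $O(d)$ variables, as GTD does?

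For $K$ actions explored uniformly, let $p^*=\log K/\log(1/\gamma)$. Our contributions are the following.

- **A saddle-point formulation of Q-learning (Theorem 1).** Its size does not depend on the number of states. It has $2d$ variables when $\gamma^2K<1$ and $O(d^{p^*+1})$ variables in general. Its saddle points return a linear action-value function whose error is within a dimension-free factor of the approximation error of $Q^*$. A finite-sample bound follows by standard arguments (Theorem 2).
- **A lower bound for all formulations (Theorem 3).** When $\gamma^2K>1$, at least $d^{p^*/2-o(1)}$ variables are necessary. The same holds for every time-invariant single-transition update rule, whether or not it is a gradient method.

The required size is therefore $d^{\Theta(p^*)}$ when $\gamma^2K>1$, and $\gamma^2K=1$ is the exact threshold for linear size. With two actions and $\gamma=0.9$, for example, $O(d^7)$ variables suffice and $O(d^3)$ do not. The phenomenon is specific to control: for policy evaluation, $d^2+d$ equations suffice at every discount (Proposition 5).

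These results are structural. The exponents in our upper and lower bounds differ by about a factor of two, the algorithm is impractical for $\gamma$ near one, and we report no experiments.

## 2. Preliminaries

We consider a Markov decision process (MDP) with a finite state set $\mathcal S$ of any size, actions $\mathcal A=\{1,\dots,K\}$, random rewards and discount $0<\gamma<1$. The optimal action-value function $Q^*$ is the unique fixed point of
$$(TQ)(s,a)=\mathbb E\big[r+\gamma\max_jQ(s',j)\,\big|\,s,a\big].$$
Given features $\phi(s,a)\in\mathbb R^d$, we write $Q_\theta=\phi^\top\theta$.

**Assumption 1 (Boundedness).** We have $\|\phi(s,a)\|_2\le1$ and $|r|\le1$. The parameter set $\Theta$ is the Euclidean unit ball.

Other bounds reduce to these by rescaling the features and rewards.

**Assumption 2 (Sampling).** Transitions $z=(s,a,r,s')$ are drawn independently, with $s\sim\xi$ and $a\sim\pi_b(\cdot|s)$. The distribution $\xi$ is stationary for the known behavior policy $\pi_b$, and $\pi_b(a|s)\ge1/\rho$ for all $s,a$.

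This is the off-policy sampling model of Liu et al. (2018). Let $\|Q\|_p=(\mathbb E|Q(s,a)|^p)^{1/p}$, and likewise for functions of the state. Stationarity gives, for every function $F$,
$$\mathbb E\Big[\sum_j\pi_b(j|s')F(s',j)\Big]=\mathbb E[F(s,a)].\tag{1}$$
Define $p^*=\log\rho/\log(1/\gamma)$. Uniform behavior has $\rho=K$. Throughout, $p$ is an even integer larger than $p^*$, so that
$$\kappa:=\gamma\rho^{1/p}<1 .$$
If $p\ge2p^*$, then $1-\kappa\ge(1-\gamma)/2$.

**Lemma 1.** For all $Q$ and $Q'$, we have $\|TQ-TQ'\|_p\le\kappa\|Q-Q'\|_p$.

*Proof.* Put $e=Q-Q'$. By Jensen's inequality,
$$|TQ-TQ'|^p(s,a)\le\gamma^p\,\mathbb E\big[\max_j|e(s',j)|^p\,\big|\,s,a\big]\le\gamma^p\rho\;\mathbb E\Big[\sum_j\pi_b(j|s')|e(s',j)|^p\,\Big|\,s,a\Big].$$
Take expectations and apply Eq. (1). ∎

### 2.1 Saddle-Point Formulations and Update Rules

In the formulation of Liu et al., GTD2 seeks a saddle point of the expectation of
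$$(\phi^\top y)\,\delta(\theta)-\tfrac12(\phi^\top y)^2,\tag{2}$$
where the TD error $\delta(\theta)$ is affine in $\theta$. The TD error of Q-learning is convex but not affine. Since $\phi^\top y$ takes both signs, Eq. (2) is then no longer convex in $\theta$. We now say what a replacement must achieve.

**Definition 1.** A *layout* consists of $\mathcal S$, $\mathcal A$, $\gamma$, the features and the behavior policy. A *realizable problem* on a layout is an MDP that satisfies Assumption 1, is irreducible under $\pi_b$, and has $Q^*=Q_{\theta^*}$ for some $\theta^*\in\Theta$.

**Definition 2.** Fix a layout.

- A *saddle-point formulation of size $D$* is a real function $\ell(m,y;z)$ that is convex in $m$ and concave in $y$ for every $z$. The variables range over convex subsets of $\mathbb R^{D_1}$ and $\mathbb R^{D_2}$, with $D_1+D_2=D$. Its *solutions* are the saddle points of $\mathbb E[\ell(m,y;z)]$.
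- An *update rule of size $D$* consists of a map $g(\vartheta,z)\in\mathbb R^D$ and sets $C(\vartheta)\subseteq\mathbb R^D$. Its *solutions* are the states $\vartheta$ with $\mathbb E[g(\vartheta,z)]\in C(\vartheta)$.

Either object comes with an arbitrary read-out map from its variables to stationary policies. It is *exact* if, on every realizable problem, it has a solution and every solution is read out as an optimal policy.

With $C(\vartheta)=\{0\}$, the solutions of an update rule are the equilibria of the recursion $\vartheta_{t+1}=\vartheta_t+\alpha_tg(\vartheta_t,z_t)$. Taking $C(\vartheta)$ to be a normal cone covers projected recursions. Auxiliary weights, slowly updated target parameters and matrix gains are all part of $\vartheta$. A rule whose mean dynamics converge from every starting point to a correct equilibrium is exact.

### 2.2 Related Work

Linear Q-learning converges under a condition that ties the behavior policy to the greedy policies (Melo et al., 2008). Other analyses give boundedness and the existence of projected fixed points (Meyn, 2024), or use non-expansive architectures (Wang, 2026). Rates for Greedy-GQ concern stationary points (Wang & Zou, 2020; Xu & Liang, 2021). Van der Laan and Kallus (2025) obtain global convergence of fitted Q-iteration without Bellman completeness, using estimated occupancy ratios and an annealing path with small approximation error. Even for policy evaluation, recent sharp analyses of least-squares TD assume an invertible TD matrix (Amortila et al., 2026).

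Convex approaches to control start from the linear programming form of an MDP (de Farias & Van Roy, 2003; Mehta & Meyn, 2020; Bas-Serrano et al., 2021; Lu & Meyn, 2023). The full program has a constraint for every state-action pair, and its compressed versions need further conditions on the dynamics or the multipliers to be exact. Minimax Bellman residual methods likewise need a sufficiently rich dual class (Antos et al., 2008; Dai et al., 2018; Uehara et al., 2023). Xie and Jiang (2021) assume only realizability and a strong form of coverage, but they enumerate pairs of candidates. We know of no earlier exact convex-concave formulation whose size is independent of $|\mathcal S|$.

Existing hardness results for realizable control concern sample size or running time (Foster et al., 2022; Kane et al., 2022). They use non-stationary data distributions or a growing horizon, so they do not conflict with our upper bounds. Memory lower bounds, such as those of Sharan et al. (2019), count bits and limit the number of samples. Our lower bound counts real variables and allows unlimited samples.

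We borrow several ideas. The use of a convex conjugate to avoid double sampling follows Liu et al. (2018). Error propagation in $L_p$ goes back to Munos (2007), and lifting to moments follows Lasserre (2001). The reduction from convex objectives to finitely many linear constraints on the data distribution comes from work on convex surrogates (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021). Trees whose values are approximately linear in few features appear in Du et al. (2020). Our lower bound needs exact linearity, which we obtain by an additional construction.

## 3. Saddle-Point Formulation of Q-Learning

Lemma 1 and Hölder's inequality give
$$\mathbb E\big[(Q-Q^*)^{p-1}(Q-TQ)\big]\ge(1-\kappa)\|Q-Q^*\|_p^p .$$
So the test function $(Q-Q^*)^{p-1}$ always detects the error of $Q$. This function is affine in the tensor powers of $\theta^*$, and we use such tensors as variables. We then replace the objective of each transition by a convex minorant. Convexifying samples one at a time usually moves the solution. Lemma 2 shows that here it does not.

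Let $\mathcal B$ be the set of tuples $m=(m_1,\dots,m_{p-1})$ in which $m_i$ is a symmetric tensor of order $i$ on $\mathbb R^d$ with Frobenius norm at most one. Write
$$m_i(\phi)=\langle m_i,\phi^{\otimes i}\rangle\in[-1,1],\qquad m_0(\phi)=1 .$$
The *lift* of $\theta\in\Theta$ is $[\theta]=(\theta,\theta^{\otimes2},\dots,\theta^{\otimes(p-1)})\in\mathcal B$. It satisfies $[\theta]_i(\phi)=(\phi^\top\theta)^i$. Both the primal variable $m$ and the dual variable $y$ range over $\mathcal B$.

For a transition $z$, put $\phi_0=\phi(s,a)$, and put $\phi_j=\phi(s',j)$ and $\pi_j=\pi_b(j|s')$ for $1\le j\le K$. A vector $q=(q_0,\dots,q_K)\in[-1,1]^{K+1}$ lists candidate values for these $K+1$ state-action pairs. Define the TD error and the test function
$$\delta_z(q)=r+\gamma\max_{j\ge1}q_j-q_0,\qquad w=w_z(q_0;y)=\sum_{i=0}^{p-1}(-1)^i\binom{p-1}{i}q_0^{\,p-1-i}\,y_i(\phi_0).$$
Note that $w_z(q_0;[\theta])=(q_0-\phi_0^\top\theta)^{p-1}$. With $\tau=(1-\kappa)/3$, let
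$$f_z(q;y)=-w\,\delta_z(q)-\tau|w|^{p/(p-1)}+\frac\kappa p\Big(\sum_{j=1}^K\pi_jq_j^p-q_0^p\Big).\tag{3}$$
The first two terms are an $L_p$ analogue of Eq. (2). By Eq. (1), the last term has mean zero when $q$ is read from a fixed action-value function. Finally, let $\Lambda=(p+6)2^{p-1}$ and
$$J(\lambda,q)=f_z(q;y)+\sum_{j=0}^K\sum_{i=1}^{p-1}\lambda_{ji}\big(m_i(\phi_j)-q_j^i\big),$$
$$\ell(m,y;z)=\max_{\|\lambda\|_1\le\Lambda}\ \min_{q\in[-1,1]^{K+1}}J(\lambda,q).\tag{4}$$
Eq. (4) is a Legendre-Fenchel biconjugate of $f_z$ in the lifted variables, with bounded slopes. Our saddle-point problem and its error function are
$$\min_{m\in\mathcal B}\max_{y\in\mathcal B}\ L(m,y):=\mathbb E[\ell(m,y;z)],\qquad \mathrm{Err}(m,y)=\max_{y'\in\mathcal B}L(m,y')-\min_{m'\in\mathcal B}L(m',y).$$
The estimate of $\theta^*$ is the first block $m_1\in\Theta$.

**Proposition 1.** For every $z$, the function $\ell(m,y;z)$ is convex in $m$ and concave in $y$.

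*Proof.* The terms of $J$ that involve $m$ are linear in $m$ and do not involve $q$. So $\ell$ is a maximum of affine functions of $m$. Since $w$ is affine in $y$, the function $J$ is jointly concave in $(\lambda,y)$ for each $q$. Minimizing over $q$ preserves joint concavity, and maximizing over a convex set of $\lambda$ then leaves a concave function of $y$. ∎

The next lemma is the main step of the upper bound.

**Lemma 2.** Let $\theta\in\Theta$ and $\beta=TQ_\theta-Q_\theta$. For all $m,y\in\mathcal B$,
$$L([\theta],y)\le\tau^{1-p}\|\beta\|_p^p,\qquad L(m,[\theta])\ge\tau\|Q_{m_1}-Q_\theta\|_p^p-\tau^{1-p}\|\beta\|_p^p .$$

*Proof.* For real numbers $w$ and $\beta$,
$$|w\beta|\le\tau|w|^{p/(p-1)}+\tau^{1-p}|\beta|^p.\tag{5}$$
Indeed, the first term suffices when $|\beta|\le\tau|w|^{1/(p-1)}$, and the second suffices otherwise.

Put $c_j=\phi_j^\top\theta$ and $\zeta=\delta_z(c)-\beta(s,a)$. Then $\mathbb E[\zeta\,|\,s,a]=0$ and $|\zeta|\le4$.

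*First inequality.* When $m=[\theta]$, the choice $q=c$ removes $\lambda$ from $J$. Hence $\ell([\theta],y;z)\le f_z(c;y)$. The last term of Eq. (3) has mean zero at $q=c$, and $w=w_z(c_0;y)$ depends only on $(s,a)$. Therefore
$$L([\theta],y)\le\mathbb E\big[-w\beta-\tau|w|^{p/(p-1)}\big],$$
and Eq. (5) gives the claim.

*Second inequality.* We find a polynomial in $q$ that lies below $f_z(q;[\theta])$ and use its coefficients as $\lambda$. Put
$$e_j=q_j-c_j,\qquad \sigma=\sum_{j\ge1}\pi_je_j^p,\qquad \Delta=\max_{j\ge1}q_j-\max_{j\ge1}c_j .$$
Then $w=e_0^{p-1}$ and $-\delta_z(q)=e_0-\gamma\Delta-\beta-\zeta$. Also $\gamma|\Delta|\le\gamma\max_{j\ge1}|e_j|\le\kappa\sigma^{1/p}$. Young's inequality gives
$$e_0^{p-1}(e_0-\gamma\Delta)\ge e_0^p-\kappa\Big(\frac{p-1}pe_0^p+\frac\sigma p\Big)=3\tau e_0^p+\frac\kappa p(e_0^p-\sigma).$$
Substituting into Eq. (3) and applying Eq. (5) to $e_0^{p-1}\beta$, we obtain
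$$f_z(q;[\theta])\ge\tau e_0^p-\tau^{1-p}|\beta|^p-\zeta e_0^{p-1}+\frac\kappa p\Big[(e_0^p-q_0^p)-\sum_{j\ge1}\pi_j(e_j^p-q_j^p)\Big].\tag{6}$$

Let $\hat e=m_1(\phi_0)-c_0=(Q_{m_1}-Q_\theta)(s,a)$. By convexity,
$$e_0^p\ge\hat e^p+p\,\hat e^{p-1}\big(q_0-m_1(\phi_0)\big).$$
Apply this to the first term on the right of Eq. (6). Each $e_j^p-q_j^p$ has degree at most $p-1$ in $q_j$, so the resulting lower bound has the form $\lambda_\emptyset+\sum_{j}\sum_{i=1}^{p-1}\lambda_{ji}q_j^i$. Since $|c_j|\le1$ and $|\hat e|\le2$, its non-constant coefficients satisfy
$$\|\lambda\|_1\le\tau p\,2^{p-1}+4\cdot2^{p-1}+\frac2p\,2^p\le\Lambda .$$
Using this $\lambda$ in Eq. (4) gives $\ell(m,[\theta];z)\ge\lambda_\emptyset+\sum_{j,i}\lambda_{ji}m_i(\phi_j)$. In other words, we may replace each $q_j^i$ by $m_i(\phi_j)$ in the lower bound. The result is
$$\ell(m,[\theta];z)\ge\tau\hat e^p-\tau^{1-p}|\beta|^p-\zeta\,F_1(s,a)+\frac\kappa p\Big[F_2(s,a)-\sum_{j\ge1}\pi_jF_2(s',j)\Big],$$
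where $F_1$ and $F_2$ are the following functions of a state-action pair:
$$F_1=\sum_{i=0}^{p-1}\binom{p-1}i(-Q_\theta)^{p-1-i}m_i(\phi),\qquad F_2=\sum_{i=0}^{p-1}\binom pi(-Q_\theta)^{p-i}m_i(\phi).$$
The term $\zeta F_1$ has mean zero, and so does the bracket, by Eq. (1). ∎

**Theorem 1.** Let $\epsilon_{\rm app}=\min_{\theta\in\Theta}\|Q_\theta-Q^*\|_p$. Under Assumptions 1 and 2, for all $m,y\in\mathcal B$,
$$\|Q_{m_1}-Q^*\|_p\le\frac{10}{1-\kappa}\,\epsilon_{\rm app}+\Big(\frac{3\,\mathrm{Err}(m,y)}{1-\kappa}\Big)^{1/p}.\tag{7}$$
With the greedy policy of $Q_{m_1}$ as read-out, Eq. (4) is an exact saddle-point formulation of size $2\binom{d+p-1}{p-1}-2$. For the smallest admissible $p$, this size is $2d$ if $\gamma^2\rho<1$, and it is $O(d^{p^*+1})$ in general.

*Proof.* Let $\theta$ attain $\epsilon_{\rm app}$. By Lemma 2,
$$\mathrm{Err}(m,y)\ge L(m,[\theta])-L([\theta],y)\ge\tau\|Q_{m_1}-Q_\theta\|_p^p-2\tau^{1-p}\|\beta\|_p^p .$$
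Hence $\|Q_{m_1}-Q_\theta\|_p\le(\mathrm{Err}/\tau)^{1/p}+\sqrt2\,\|\beta\|_p/\tau$. Lemma 1 gives $\|\beta\|_p\le2\epsilon_{\rm app}$. Eq. (7) follows from the triangle inequality and $1+6\sqrt2<10$.

On a realizable problem, Lemma 2 gives $L([\theta^*],y)\le0\le L(m,[\theta^*])$ for all $m$ and $y$. So $([\theta^*],[\theta^*])$ is a saddle point. Every saddle point has $\mathrm{Err}=0$, and every state-action pair has positive probability. Eq. (7) then gives $Q_{m_1}=Q^*$.

The size is twice the number of monomials of degree $1$ to $p-1$ in $d$ variables. The smallest admissible $p$ is at most $p^*+2$, and it equals $2$ when $\gamma^2\rho<1$. ∎

## 4. Finite-Sample Analysis

### 4.1 The Algorithm

The gradients of $\ell$ come from the small game in Eq. (4), whose dimension does not depend on $d$. Let $\|\lambda\|_1\le\Lambda$, and let $\nu$ be a distribution on $[-1,1]^{K+1}$. Call $(\lambda,\nu)$ an *$\varepsilon$-solution* of this game if
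$$\max_{\|\lambda'\|_1\le\Lambda}\mathbb E_{q\sim\nu}J(\lambda',q)-\min_qJ(\lambda,q)\le\varepsilon .$$
For such a pair, define
$$g^m=\Big(\sum_{j=0}^K\lambda_{ji}\,\phi_j^{\otimes i}\Big)_{1\le i\le p-1},\qquad g^y=\mathbb E_{q\sim\nu}\nabla_yf_z(q;y).\tag{8}$$

**Proposition 2.** We have $\|g^m\|\le\Lambda$ and $\|g^y\|\le\Lambda$. For all $m',y'\in\mathcal B$,
$$\ell(m,y';z)-\ell(m',y;z)\le\varepsilon+\langle g^m,m-m'\rangle+\langle g^y,y'-y\rangle.\tag{9}$$
An $\varepsilon$-solution and the vectors in Eq. (8) can be computed with $O(Kpd^{p-1})+\mathrm{poly}(p,K,\Lambda/\varepsilon)$ operations.

*Proof.* See Appendix A. ∎

For $\varepsilon=0$, Eq. (9) says that $g^m$ is a subgradient and $g^y$ a supergradient of $\ell$. Their expectations are then a subgradient and a supergradient of $L$. Thus Algorithm 1 is a true stochastic gradient method, up to a numerical tolerance that can be made as small as desired.

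> **Algorithm 1: Saddle-Point Q-Learning**
>
> 1. Set $m^1=y^1=0$, $\alpha=\sqrt{p/n}/\Lambda$ and $\varepsilon=\Lambda/\sqrt n$.
> 2. For $t=1,\dots,n$, observe $z_t$, compute Eq. (8) from an $\varepsilon$-solution at $(m^t,y^t,z_t)$, and set
> $$m^{t+1}=\Pi_{\mathcal B}(m^t-\alpha g^m),\qquad y^{t+1}=\Pi_{\mathcal B}(y^t+\alpha g^y).$$
> 3. Let $\bar m=\frac1n\sum_tm^t$ and $\bar y=\frac1n\sum_ty^t$. Output $\bar\theta_n=\bar m_1$.

The projection $\Pi_{\mathcal B}$ rescales each tensor whose norm exceeds one.

### 4.2 Performance Bounds

**Proposition 3.** For any $0<\eta<1$, with probability at least $1-\eta$,
$$\mathrm{Err}(\bar m,\bar y)\le15\Lambda\sqrt{p\log(3/\eta)/n}.$$

**Theorem 2.** With probability at least $1-\eta$,
$$\|Q_{\bar\theta_n}-Q^*\|_p\le\frac{10}{1-\kappa}\,\epsilon_{\rm app}+32\Big(\frac{\log(3/\eta)}{(1-\kappa)^2\,n}\Big)^{1/(2p)}.$$
The greedy policy $\hat\pi$ of $Q_{\bar\theta_n}$ satisfies $\|V^*-V^{\hat\pi}\|_p\le\frac{2\rho^{1/p}}{1-\kappa}\|Q_{\bar\theta_n}-Q^*\|_p$.

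*Proof.* Both results are proved in Appendix B. ∎

**Remark.** At $p=2$ the rate is $n^{-1/4}$, the rate that Liu et al. (2018) obtain for policy evaluation. Their off-policy bound requires a non-singular TD matrix and the matrix inequality of Kolter (2011). Neither condition appears here.

## 5. The Size of Exact Formulations

We now show that a polynomial of degree proportional to $p^*$ cannot be avoided. In this section the behavior policy is uniform, so $p^*=\log K/\log(1/\gamma)$. Let
$$D_0(d)=\frac1{4K}\Big(\frac{d}{\log^{10}d}\Big)^{p^*/2}.$$

**Theorem 3.** Fix $K$ and $\gamma$ with $\gamma^2K>1$. For every sufficiently large $d$, there is a layout with $d$ linearly independent features on which every exact saddle-point formulation and every exact update rule has size greater than $D_0(d)$.

The theorem follows from the next proposition, which says that $D_0(d)$ expectations cannot certify that any policy is optimal.

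**Proposition 4.** Under the conditions of Theorem 3, there are a layout and a realizable problem $\mathcal M_0$ on it, with finitely many possible transitions, that have the following property. Let $G$ be any map from transitions to $\mathbb R^D$ with $D\le D_0(d)$, and let $\hat\pi$ be any stationary policy. Then there is a realizable problem $\mathcal M$ on the same layout such that

1. every transition that is possible in $\mathcal M$ is possible in $\mathcal M_0$;
2. $\mathbb E_{\mathcal M}[G(z)]=\mathbb E_{\mathcal M_0}[G(z)]$;
3. $\hat\pi$ is not optimal in $\mathcal M$.

*Proof of Theorem 3.* Suppose that an exact update rule has size at most $D_0(d)$. Let $\vartheta_0$ be a solution on $\mathcal M_0$, with read-out $\hat\pi$. Apply Proposition 4 to $G=g(\vartheta_0,\cdot)$ and $\hat\pi$. Then $\vartheta_0$ is also a solution on $\mathcal M$, where its read-out is not optimal. This contradicts exactness.

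Now suppose that an exact saddle-point formulation has size at most $D_0(d)$, and let $(m^0,y^0)$ be a saddle point on $\mathcal M_0$. The point $m^0$ minimizes a finite positive combination of the convex functions $\ell(\cdot,y^0;z)$, which we set to $+\infty$ outside their common domain. The subdifferential of such a sum is the sum of the subdifferentials (Rockafellar, 1970, Theorem 23.8). So these functions have subgradients $G_1(z)$ at $m^0$ with $\mathbb E_{\mathcal M_0}[G_1]=0$. In the same way, the functions $\ell(m^0,\cdot;z)$ have supergradients $G_2(z)$ at $y^0$ with $\mathbb E_{\mathcal M_0}[G_2]=0$.

Apply Proposition 4 to $G=(G_1,G_2)$ and the read-out of $(m^0,y^0)$. Both expectations vanish under $\mathcal M$, so $(m^0,y^0)$ is a saddle point there too. This is again a contradiction. ∎

**Remark.** Consider an unprojected rule with $\vartheta\in\mathbb R^D$ that is continuously differentiable near $\vartheta_0$. If $D+D^2\le D_0(d)$, we can include the Jacobian of $g$ at $\vartheta_0$ in $G$. The mean dynamics then have the same linearization on $\mathcal M$ as on $\mathcal M_0$. So if the correct equilibrium is linearly stable, the wrong one is a local attractor.

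The proof of Proposition 4 uses two lemmas. The first is a classical width estimate.

**Lemma 3 (Kashin, 1977; Garnaev & Gluskin, 1984).** There is a universal constant $C$ such that, for all $1\le k<n$, some subspace $E\subseteq\mathbb R^n$ of dimension at most $k$ satisfies
$$\min_{\tilde u\in E}\|u-\tilde u\|_\infty\le C\sqrt{\frac{1+\log(n/k)}k}\;\|u\|_2\qquad\text{for every }u\in\mathbb R^n.$$

In the second lemma, expectations are over a uniform $x\in\{0,1\}^M$, and $\chi_\omega(x)=(-1)^{\langle x,\omega\rangle}$.

**Lemma 4.** Let $\mathcal U$ be a space of real functions on $\{0,1\}^M$ with $144(\dim\mathcal U)^2<2^M$. Then there are $\omega\in\{0,1\}^M$ and $h_0:\{0,1\}^M\to[-1,1]$ such that $\mathbb E[h_0F]=0$ for all $F\in\mathcal U$ and $\mathbb E[h_0\chi_\omega]\ge1/2$.

*Proof.* See Appendix C. ∎

Proposition 4 is proved in Appendix D. The idea is as follows. The MDP contains trees with about $d^{p^*/2}$ leaves each. Because there are more leaves than coordinates of $G$, rewards can be placed on the leaves without changing $\mathbb E[G]$. By Lemma 3, the resulting optimal values are linear up to an error of about $d^{-1/2}$.

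That error cannot simply be absorbed into the rewards, since $G$ may monitor the rewards at particular states. We absorb it into the transition probabilities. The MDP also contains a large pool of states at which the maximum over actions produces a parity of hidden bits. By Lemma 4, the distribution over this pool can be tilted so that the expected next value changes while $\mathbb E[G]$ does not. The trees are just shallow enough for this effect to exceed the error.

## 6. Further Analysis

### 6.1 Policy Evaluation Is Different

Theorem 3 is not a consequence of off-policy sampling alone. Fix a target policy $\pi$, and write $\phi=\phi(s,a)$ and $\psi=\phi-\gamma\sum_j\pi(j|s')\phi(s',j)$. The following equations reweight the TD equations in the manner of Lewis (1978).

**Proposition 5.** Suppose that the features are linearly independent, the MDP is irreducible under $\pi_b$, and $Q^\pi=Q_{\theta^\pi}$. The $d^2+d$ equations
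$$\mathbb E\big[\|Y^\top\phi\|^{p-2}\,\psi\phi^\top Y\big]=I,\qquad\mathbb E\big[\|Y^\top\phi\|^{p-2}\,\phi\,(r-\psi^\top\theta)\big]=0$$
in $(Y,\theta)\in\mathbb R^{d\times d}\times\mathbb R^d$ have a solution, and every solution has $\theta=\theta^\pi$.

*Proof.* Let $B(Y)=\mathbb E[\|Y^\top\phi\|^{p-2}\phi\psi^\top]$. The equations read $B(Y)^\top Y=I$ and $B(Y)(\theta^\pi-\theta)=0$. The first makes $B(Y)$ non-singular, so the second gives $\theta=\theta^\pi$.

For existence, Jensen's inequality and Eq. (1) give $\mathbb E\|Y^\top(\phi-\psi)\|^p\le\kappa^p\,\mathbb E\|Y^\top\phi\|^p$. By Hölder's inequality,
$$\langle B(Y)^\top Y,Y\rangle=\mathbb E\big[\|Y^\top\phi\|^{p-2}\langle Y^\top\phi,Y^\top\psi\rangle\big]\ge(1-\kappa)\,\mathbb E\|Y^\top\phi\|^p\ge c\|Y\|_F^p$$
for some $c>0$. So the continuous field $B(Y)^\top Y-I$ points outward on a large sphere. By Brouwer's theorem it has a zero. ∎

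This concerns equilibria only, and we do not claim that the associated recursion converges. It shows that the obstruction in Theorem 3 comes from the maximum over actions.

### 6.2 Learning with an Unknown Behavior Policy

The behavior probabilities enter the objective only through the last term of Eq. (3). Its sole purpose is to cancel the monomials $q_j^p$ in Eq. (6). If $\pi_b$ is unknown, delete that term, add a tensor $m_p$ to the primal variable, and let $i$ run up to $p$ in $J$. The proof of Lemma 2 is unchanged, except that the sum defining $F_2$ runs up to $p$. Eq. (7) then holds with $O(d^p)$ variables, and only an upper bound on $\rho$ is needed.

### 6.3 Other Bellman Operators

Section 3 uses two properties of $\max_jq_j$: it is bounded by one on the cube, and it is $1$-Lipschitz in the maximum norm. Proposition 1 and Eq. (7) therefore hold for any backup with these properties, with $Q^*$ replaced by the corresponding fixed point. Examples are optimal stopping with bounded payoffs and the value of a matrix game, which gives zero-sum Markov games. For a general backup, the minimization over $q$ may cost time exponential in $K$.

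### 6.4 The Exponent in the Sample Bound

The exponent in Theorem 2 must also deteriorate with $p^*$, as the standard combination lock shows. Take states $0,\dots,H$ and uniform behavior. Action 1 advances from $i$ to $i+1$ for $i<H$, and all other moves lead to state $0$. The only reward is $(1-\gamma)\theta^*$, at state $H$, where $\theta^*\in\{0,1\}$. Use as the single feature the function $Q^*$ for $\theta^*=1$, which takes values in $[(1-\gamma)\gamma^{H+1},1]$.

Since $\xi(H)\le K^{-H}$, the choice $H=\lceil\log_K2n\rceil$ makes the two data sets coincide with probability at least $1/2$. For one of the two problems, any estimator then has error at least $\frac12(1-\gamma)\gamma^2(2n)^{-1/p^*}$ with probability at least $1/4$.

## 7. Summary

Q-learning with linear features has a convex-concave, single-transition objective that is exact under realizability alone. With $K$ uniformly explored actions, $2d$ variables suffice when $\gamma^2K<1$. When $\gamma^2K>1$, the smallest possible size lies between $d^{p^*/2-o(1)}$ and $O(d^{p^*+1})$. The saddle-point principle behind GTD therefore extends to control, but its linear size extends only up to a sharp threshold.

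Several questions remain. The first is to close the gap between the two exponents and to settle the boundary case $\gamma^2K=1$. Our lower bound concerns time-invariant rules that use one transition at a time, and we do not know whether eligibility traces change it. It would also be useful to identify properties of the data under which a small $p$ remains exact for $\gamma$ near one.

## Appendix A. Proof of Proposition 2

Below, $J$ is evaluated at $(m,y)$. Using the given $\lambda$ in Eq. (4) at $(m',y)$ yields
$$\ell(m',y;z)\ge\min_qJ(\lambda,q)+\langle g^m,m'-m\rangle .$$
At $(m,y')$, bound the minimum over $q$ by the average under $\nu$, and use the concavity of $f_z$ in $y$. This yields
$$\ell(m,y';z)\le\max_{\lambda'}\mathbb E_\nu J(\lambda',q)+\langle g^y,y'-y\rangle .$$
Subtracting gives Eq. (9).

We have $\|g^m\|\le\|\lambda\|_1\le\Lambda$. Also $|w|\le2^{p-1}$, $\|\nabla_yw\|\le2^{p-1}$ and $|\delta_z|\le3$. Hence
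$$|\partial f_z/\partial w|\le3+2\tau|w|^{1/(p-1)}\le5,$$
and $\|g^y\|\le5\cdot2^{p-1}\le\Lambda$.

Since $|\partial w/\partial q_0|\le p2^{p-1}$, the function $J(\lambda,\cdot)$ is $O(p\Lambda)$-Lipschitz in the maximum norm. So a grid with $O(p\Lambda/\varepsilon)$ points per coordinate contains an $\varepsilon/2$-minimizer. Moreover, $J(\lambda,\cdot)$ is a function of $(q_0,\max_{j\ge1}q_j)$ plus a sum of functions of single coordinates. To minimize it on the grid, enumerate $q_0$, the value of the maximum and an index attaining it. Then minimize each other coordinate separately, over the grid points not exceeding that value.

Run $I$ rounds of projected online gradient ascent on $\lambda$, answering each iterate $\lambda^k$ with such a minimizer $q^k$. The gradients have norm at most $2\sqrt{p(K+1)}$, so the average regret is at most $2\Lambda\sqrt{p(K+1)/I}$ (Zinkevich, 2003). Take $I\ge16p(K+1)\Lambda^2/\varepsilon^2$, and let $\bar\lambda$ be the average iterate. Then
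$$\max_\lambda\frac1I\sum_kJ(\lambda,q^k)\le\frac1I\sum_k\min_qJ(\lambda^k,q)+\varepsilon\le\min_qJ(\bar\lambda,q)+\varepsilon .$$
So $\bar\lambda$ and the empirical distribution of the $q^k$ form an $\varepsilon$-solution. The tensors are needed only to compute the numbers $m_i(\phi_j)$ and $y_i(\phi_0)$ and to assemble Eq. (8). This takes $O(Kpd^{p-1})$ operations. ∎

## Appendix B. Proofs of Proposition 3 and Theorem 2

*Proposition 3.* The argument is standard (see Nemirovski et al., 2009). Write $x_t=(m^t,y^t)$, and let $g_t=(g^m,-g^y)$ be the vector computed at step $t$. Points of $\mathcal B^2$ have norm at most $R=\sqrt{2p}$, and $\|g_t\|\le\Lambda'=\sqrt2\Lambda$. Let $\bar g_t$ be the mean of $g_t$ given the past, and let $\Delta_t=\bar g_t-g_t$.

Integrate Eq. (9) over $z$, average over $t$, and use Proposition 1. For every $x'=(m',y')\in\mathcal B^2$,
$$L(\bar m,y')-L(m',\bar y)\le\varepsilon+\frac1n\sum_t\langle g_t,x_t-x'\rangle+\frac1n\sum_t\langle\Delta_t,x_t\rangle+\frac Rn\Big\|\sum_t\Delta_t\Big\|.$$
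Projection is non-expansive, so
$$2\alpha\langle g_t,x_t-x'\rangle\le\|x_t-x'\|^2-\|x_{t+1}-x'\|^2+\alpha^2\Lambda'^2 .$$
With $\alpha=R/(\Lambda'\sqrt n)$, the first sum is therefore at most $R\Lambda'\sqrt n$.

The $\Delta_t$ are martingale differences of norm at most $2\Lambda'$. Put $u=2\Lambda'\sqrt{2n\log(3/\eta)}$. By Azuma's inequality, $\sum_t\langle\Delta_t,x_t\rangle\le Ru$ except with probability $\eta/3$. For martingale differences of norm at most $c$ in a Hilbert space, Pinelis (1994, Theorem 3.5) gives $\Pr(\|\sum_{t\le n}\Delta_t\|\ge u)\le2\exp(-u^2/(2nc^2))$. So $\|\sum_t\Delta_t\|\le u$ except with probability $2\eta/3$.

Since $R\Lambda'=2\sqrt p\,\Lambda$, we obtain
$$\mathrm{Err}(\bar m,\bar y)\le\frac\Lambda{\sqrt n}\Big(1+2\sqrt p+8\sqrt{2p\log(3/\eta)}\Big)\le15\Lambda\sqrt{\frac{p\log(3/\eta)}n}.\qquad∎$$

*Theorem 2.* Insert Proposition 3 into Eq. (7), and use $45\Lambda\sqrt p\le32^p$ for $p\ge2$. This gives the first claim.

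For the second, let $e=Q_{\bar\theta_n}-Q^*$ and $F(s)=V^*(s)-Q^*(s,\hat\pi(s))$. Then $0\le F(s)\le2\max_a|e(s,a)|$, so $\|F\|_p\le2\rho^{1/p}\|e\|_p$. The transition matrix of $\hat\pi$ satisfies $P^{\hat\pi}\le\rho P^{\pi_b}$ entrywise. Jensen's inequality and stationarity give $\|\gamma P^{\hat\pi}v\|_p\le\kappa\|v\|_p$ for every $v$. The claim follows from $V^*-V^{\hat\pi}=\sum_{k\ge0}(\gamma P^{\hat\pi})^kF$. ∎

## Appendix C. Proof of Lemma 4

By linear programming duality, the maximum of $\mathbb E[h_0\chi_\omega]$ over functions $|h_0|\le1$ orthogonal to $\mathcal U$ equals $\min_{F\in\mathcal U}\mathbb E|\chi_\omega-F|$. Suppose that the lemma fails. Then every $\omega$ has some $F_\omega\in\mathcal U$ with $\mathbb E|\chi_\omega-F_\omega|<1/2$. In particular, $\mathbb E|F_\omega|\le3/2$.

Let $n=\dim\mathcal U$. By Auerbach's lemma, $\mathcal U$ has a basis $U_1,\dots,U_n$ with $\mathbb E|U_i|=1$ in which every coordinate of every $F\in\mathcal U$ is at most $\mathbb E|F|$ in absolute value. Let $A=\{x:\sum_i|U_i(x)|\le4n\}$. Markov's inequality gives $\Pr(A)\ge3/4$, and $|F_\omega|\le6n$ on $A$. Therefore
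$$\mathbb E[\mathbf 1_AF_\omega\chi_\omega]\ge\tfrac34-\tfrac12=\tfrac14,\qquad\mathbb E[(\mathbf 1_AF_\omega)^2]\le9n .$$
Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1_AF:F\in\mathcal U\}$. By the Cauchy-Schwarz inequality, $\mathbb E[(\Pi\chi_\omega)^2]\ge1/(144n)$ for every $\omega$. The parities form an orthonormal basis, so these quantities sum to the trace of $\Pi$, which is at most $n$. Thus $2^M\le144n^2$, a contradiction. ∎

## Appendix D. Proof of Proposition 4

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $K$ and $\gamma$. Let $H$ be the largest integer with $\gamma^H\ge d^{-1/2}\log^5d$, and put
$$N=K^H,\qquad M=5\lceil\log_2N\rceil .$$
Then $H$ and $M$ are $O(\log d)$. Since $K=\gamma^{-p^*}$, we have $N>4D_0(d)$. Since $p^*>2$, we also have $N>d$ for large $d$.

**Step 1: The problem $\mathcal M_0$.** There are two kinds of states.

- *Tree states.* There are $M+2$ complete $K$-ary trees, numbered $0,\dots,M+1$, with nodes at depths $0,\dots,H-1$. Tree $j$ has root $o_j$. At a node of depth less than $H-1$, action $a$ leads to the $a$-th child with probability $1-1/H$. Otherwise the process *jumps* to a uniformly random pool state. At depth $H-1$ it always jumps.
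- *Pool states.* These are the pairs $(x,k)\in\{0,1\}^M\times\{0,\dots,M\}$. Action 1 leads to $o_j$ with probability $x_j/M$, for $1\le j\le M$. Every other action leads to $o_{M+1}$ with probability $k/M$. In both cases the remaining probability goes to $o_0$.

We call a state-action pair at depth $H-1$ a *leaf*. Each tree has $N$ leaves, and the trees contain $n_T\le2(M+2)N$ state-action pairs in total.

All rewards equal $\pm1$ and are independent of the next state given $(s,a)$. In $\mathcal M_0$ they have mean zero, so $Q^*=0$. The MDP is irreducible under uniform behavior, and its stationary distribution $\xi_0$ is constant on the pool.

**Step 2: The features.** Let $\mathcal F$ be a $d$-dimensional space of functions on state-action pairs that contains

- the subspace $E\subseteq\mathbb R^{n_T}$ of Lemma 3 with dimension at most $\lfloor d/2\rfloor$, extended by zero to the pool;
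- the indicator function of each depth;
- the $M+2$ functions $(s,a)\mapsto P(o_j|s,a)$, which vanish on the trees.

This is possible because $d/2+H+M+2\le d$. Use as features a basis of $\mathcal F$ that is orthonormal in the Euclidean inner product. Then $\|\phi(s,a)\|_2\le1$. The layout and $\mathcal M_0$ are now fixed, and we are given $G$ and $\hat\pi$.

**Step 3: A tilt that $G$ cannot detect.** Let $\mathcal U$ be the span of the following functions of $x\in\{0,1\}^M$:

- the affine functions;
- the coordinates of $x\mapsto G(s,a,r,(x,k))$, for all tree pairs $(s,a)$, all $r=\pm1$ and all $k$;
- the coordinates of $x\mapsto\mathbb E_{\mathcal M_0}[G(z)\,|\,s=(x,k)]$, for all $k$.

Then $\dim\mathcal U\le(M+1)\big(1+D(2n_T+1)\big)=O(M^2N^2)$, while $2^M\ge N^5$. So Lemma 4 applies for large $d$, and it yields $\omega$ and $h_0$. Put
$$h(x,k)=(-1)^{k+1}h_0(x),\qquad\omega_0=0,\qquad\omega_{M+1}=1 .$$

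**Step 4: Rewards that $G$ cannot detect.** Suppose that each leaf $v$ of tree $j$ is given mean reward $b(v)\in[-1,1]$. This leaves the stationary distribution unchanged, and it changes $\mathbb E[G]$ by a linear function of $b\in\mathbb R^N$. Let $\mathcal K_j$ be the subspace on which this linear function vanishes and
$$\sum_v\hat\pi(v)\,b(v)=0.\tag{10}$$
Here $\hat\pi(v)$ is the product of the probabilities that $\hat\pi$ gives to the actions on the path to $v$.

The subspace $\mathcal K_j$ has codimension at most $D+1\le N/2$. So the orthogonal projection $\Pi$ onto it has trace at least $N/2$, and its largest diagonal entry satisfies $\Pi_{vv}\ge1/2$. Let $b^j$ be column $v$ of $\Pi$ divided by $\Pi_{vv}$. Since $|\Pi_{v'v}|\le\sqrt{\Pi_{v'v'}\Pi_{vv}}\le\Pi_{vv}$,
$$b^j\in\mathcal K_j,\qquad\max_{v'}b^j(v')=\|b^j\|_\infty=1,\qquad\|b^j\|_2^2=1/\Pi_{vv}\le2 .$$
Let $\mathcal M_1$ be $\mathcal M_0$ with mean rewards $b=\omega_jb^j$ on the leaves of tree $j$, for every $j$. Then $\mathbb E_{\mathcal M_1}[G]=\mathbb E_{\mathcal M_0}[G]$ and $\|b\|_2^2\le2(M+1)$.

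**Step 5: The values of $\mathcal M_1$.** Let $Q_1$ and $V_1$ be the optimal value functions of $\mathcal M_1$, and let $T_1$ be its Bellman operator. Put $\bar\gamma=\gamma(1-1/H)$. All jumps have the same distribution. So backward induction shows that a pair $(s,a)$ at depth $i$ has
$$Q_1(s,a)=B_i+u(s,a),\qquad u(s,a)=\bar\gamma^{H-1-i}\max\{b(v):\text{the path to }v\text{ contains }(s,a)\},$$
where $B_i$ depends only on the depth. In particular, $V_1(o_j)=B_0+\bar\gamma^{H-1}\omega_j$, and so
$$V_1(x,k)=\gamma B_0+\frac{\gamma\bar\gamma^{H-1}}M\max\{\langle x,\omega\rangle,k\}.$$

Let $S(l)=\sum_{k=0}^M(-1)^{k+1}\max\{l,k\}$. For $1\le l\le M-1$, its second difference at $l$ is $(-1)^{l+1}$, which is also the second difference of $(-1)^l/4$. Hence $S(l)-(-1)^l/4$ is affine on $\{0,\dots,M\}$. Recall that $h_0$ is orthogonal to affine functions, and note that $\bar\gamma^{H-1}\ge\gamma^{H-1}/3$. Writing $\mathbb E_{\rm pool}$ for the uniform average over the pool, we obtain
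$$\mathbb E_{\rm pool}[hV_1]=\frac{\gamma\bar\gamma^{H-1}}{4M(M+1)}\,\mathbb E[h_0\chi_\omega]\ge\frac{\gamma^H}{24M(M+1)}=\Omega(d^{-1/2}\log^3d).\tag{11}$$

**Step 6: A linear approximation.** Distinct pairs at the same depth lie on the paths to disjoint sets of leaves. Hence $\|u\|_2^2\le H\|b\|_2^2=O(\log^2d)$. By Lemma 3, there is $\tilde u\in E$ with
$$\varepsilon:=\|u-\tilde u\|_\infty=O(d^{-1/2}\log^{3/2}d).$$
Define $\tilde Q=B_i+\tilde u$ on tree pairs at depth $i$. On pool pairs, define
$$\tilde Q(s,a)=\gamma\sum_jP(o_j|s,a)\max_{a'}\tilde Q(o_j,a').$$
Then $\tilde Q\in\mathcal F$ and $\|\tilde Q-Q_1\|_\infty\le\varepsilon$. The residual $\tilde Q-T_1\tilde Q$ vanishes on the pool and is at most $2\varepsilon$ in absolute value on the trees. With $\tilde V=\max_a\tilde Q(\cdot,a)$, Eq. (11) gives
$$\Gamma:=\mathbb E_{\rm pool}[h\tilde V]\ge\mathbb E_{\rm pool}[hV_1]-\varepsilon=\Omega(d^{-1/2}\log^3d).$$

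**Step 7: Exact realizability.** Let $\iota(s)\in\{1/H,1\}$ be the jump probability at a tree state $s$. For each tree pair, set
$$t(s,a)=\frac{(\tilde Q-T_1\tilde Q)(s,a)}{\gamma\,\iota(s)\,\Gamma}.$$
Then $|t|\le2\varepsilon H/(\gamma\Gamma)=O(\log^{-1/2}d)$, which is at most $1/2$ for large $d$.

Let $\mathcal M$ be $\mathcal M_1$ with one change: a jump from $(s,a)$ has density $1+t(s,a)h$ with respect to the uniform distribution on the pool. This density is positive and has mean one. So $\mathcal M$ is irreducible and satisfies claim 1. On tree pairs, its Bellman operator satisfies
$$T\tilde Q=T_1\tilde Q+\gamma\,\iota\,t\,\Gamma=\tilde Q .$$
On pool pairs, $T\tilde Q=T_1\tilde Q=\tilde Q$. So the optimal action-value function of $\mathcal M$ is $\tilde Q\in\mathcal F$.

**Step 8: The expectations agree.** Let $\bar t$ be the average of $t(s,a)$ over tree pairs, with weights proportional to $\xi_0(s)\iota(s)$. We claim that the stationary distribution of $\mathcal M$ equals $\xi_0$ on the trees and $\xi_0(1+\bar th)$ on the pool.

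The balance equations at pool states hold by the choice of $\bar t$. Those at non-root tree states are unchanged. Those at the roots hold because $P(o_j|(x,k),a)$ is affine in $x$, and hence orthogonal to $h_0$.

Consequently, the laws of $z$ under $\mathcal M$ and $\mathcal M_1$ differ only on transitions into the pool and out of it. The difference $\mathbb E_{\mathcal M}[G]-\mathbb E_{\mathcal M_1}[G]$ is a linear combination of the sums
$$\sum_xh_0(x)\,G(s,a,r,(x,k))\qquad\text{and}\qquad\sum_xh_0(x)\,\mathbb E_{\mathcal M_0}[G(z)\,|\,s=(x,k)].$$
All of these vanish by Step 3. Together with Step 4, this proves claim 2.

**Step 9: The policy $\hat\pi$ is not optimal.** By Eq. (10), each passage of $\hat\pi$ through a tree, from the root until the next jump, earns expected discounted reward zero. So $V^{\hat\pi}(o_{M+1})=0$ in $\mathcal M$. A policy that heads for a best leaf in every tree meets only non-negative mean rewards. Its value at $o_{M+1}$ is at least $\bar\gamma^{H-1}>0$. This proves claim 3.

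Finally, multiply $b$ and $\tilde Q$ by a common factor in $(0,1]$, keeping the transition probabilities of $\mathcal M$ fixed. The Bellman equation and claims 1 to 3 are preserved. For a small enough factor, the coefficient vector of $\tilde Q$ lies in $\Theta$. Then $\mathcal M$ is a realizable problem. ∎
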